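# Approximating Nash product social welfare under single-peaked and single-crossing preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indivisible goods are to be divided among agents with nonnegative additive utilities so as to maximize the Nash product. We study how well the optimum, measured by the geometric mean of the utilities, can be approximated when the agents' rankings come from a classical restricted domain. For single-peaked preferences we give a deterministic polynomial-time approximation scheme. It works for any number of agents and for arbitrary utilities consistent with the rankings, and hence for Borda, Lexicographic and all other positional scores. In contrast, for single-crossing and for two-dimensional Euclidean preferences with agent-specific utilities, no such scheme exists unless P = NP.

## 1 Introduction

The product of the agents' utilities, known as the Nash product, is a standard way to balance efficiency and fairness in the allocation of indivisible goods. Often the primary information about an agent is her ranking of the goods, and utilities are obtained by attaching scores to the ranks, as in voting (Baumeister et al. (2017)). In this model, Darmann & Schauer (2015) showed that the Nash product can be maximized in polynomial time for Approval scores, and that the problem is NP-hard for Borda and Lexicographic scores. They asked for approximation algorithms.

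Voting theory suggests a way around such hardness results: restrict the rankings instead of the scores. Its best-known restriction is single-peakedness (Black (1948)). The goods lie on an axis, like time slots or houses along a street, and each agent likes them less as one moves away from her favourite. Many hard voting problems become easy on this domain, and also on the single-crossing domain (see Elkind et al. (2022)). It is not clear that the same should happen for the Nash product, which depends heavily on the numerical utilities. In this paper, we ask whether structure in the rankings alone makes near-optimal allocations computable, whatever numbers are attached to the ranks.

**Related work and our contribution.** Approximation ratios refer to the geometric mean. For general additive utilities, the problem is APX-hard (Lee (2017)). Cole & Gkatzelis (2018) gave the first constant ratio, Barman et al. (2018) reached $e^{-1/e}-\varepsilon\approx 0.692$, and Viswanathan (2026) improved this slightly. Polynomial-time approximation schemes (PTAS) are known for a constant number of agents (Nguyen et al. (2014)) and for identical utilities (Nguyen & Rothe (2014), Garg et al. (2022), Inoue & Kobayashi (2022)). Closest to our work, Aggarwal et al. (2026) give a scheme for agents who all have the same ranking and who value each good above all lower-ranked goods together.

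We show that there is a deterministic PTAS for all additive utilities consistent with a single-peaked profile (Theorem 3.6). Identical utilities and utilities with a common ranking are special cases, in which every peak lies at the same end of the axis. To the best of our knowledge, no ratio better than the general one was known on this domain. We also show that the result fails on two neighbouring domains. With agent-specific utilities, there is no PTAS unless P = NP, even for profiles that are both single-crossing and two-dimensional Euclidean (Theorem 3.7).

The scheme rests on two tools that do not use single-peakedness. The first replaces the Nash product by a smoothed objective in which losing an item has bounded cost. It uses the market prices of Cole & Gkatzelis (2018). Smoothing appears in Fain et al. (2018), and rematching of items in Garg et al. (2020). The second tool is an algorithm for packing problems on a tree. Its linear program conditions on root paths, as in Gupta et al. (2013), and is rounded from the top down, as in Garg et al. (2000). We also use shifting in the manner of Arora (1998) and a count of fractional variables in the manner of Lenstra et al. (1990).

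## 2 Formal Framework

### 2.1 Preliminaries

Let $R$ be a set of $m\ge2$ items and $A$ a set of $n$ agents. Agent $a$ has rational utilities $u_a(r)\ge0$, encoded in binary. Any function on items is extended to sets of items by summation. A *partial allocation* $P$ gives the agents pairwise disjoint bundles $P(a)\subseteq R$. It is an *allocation* if the bundles cover $R$. We write $u_a(P)=u_a(P(a))$ and
$$sw_N(P)=\prod_{a\in A}u_a(P),\qquad \mathrm{OPT}=\max_P sw_N(P).$$
Completing a partial allocation never decreases $sw_N$.

A *profile* $\pi$ consists of a strict ranking $\succ_a$ of $R$ for each agent. Utilities are *consistent* with $\pi$ if $r\succ_a r'$ implies $u_a(r)\ge u_a(r')$. Examples are Borda scores $m+1-rank_a(r)$ and Lexicographic scores $2^{m-rank_a(r)}$. We consider the following types of profiles.

- *Single-peaked:* there is an order of $R$, the *axis*, in which the $k$ highest-ranked items of each agent form an interval, for every $k$.
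- *Single-crossing:* there is an order of $A$ along which the preference between any two items changes at most once.
- *Euclidean:* agents and items can be placed in the plane so that each agent ranks the items by increasing distance.

In a single-peaked profile, the top item of $a$ is her *peak*. Consistent utilities are nondecreasing along the axis up to the peak and nonincreasing after it. An axis can be found in polynomial time by a consecutive-ones test (Booth & Lueker (1976)).

We write $\ln^+x=\max\{0,\ln x\}$. Logarithms used as coefficients in an algorithm are rounded to polynomially many bits; our estimates leave room for this error.

### 2.2 Problem Definitions

**Definition 2.1** (NPSW-Single-Peaked)

GIVEN: Sets $R$ and $A$, a single-peaked profile $\pi$, and utilities consistent with $\pi$.

TASK: Find an allocation $P$ that maximizes $sw_N(P)$.

NPSW-Single-Crossing and NPSW-Euclidean are defined in the same way. An allocation is *$(1-\varepsilon)$-approximate* if $sw_N(P)^{1/n}\ge(1-\varepsilon)\mathrm{OPT}^{1/n}$. A PTAS finds such an allocation in polynomial time for every fixed $\varepsilon>0$.

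## 3 Approximability of NPSW

A bipartite matching computation decides whether $\mathrm{OPT}=0$, in which case every allocation is optimal. In Sections 3.1–3.3 we therefore assume $\mathrm{OPT}>0$, so that $n\le m$. We also remove all items that nobody values.

### 3.1 Smoothing the Nash product

In this section the utilities are arbitrary. We begin with two known results.

**Theorem 3.1** *(Spending-restricted equilibrium; Cole & Gkatzelis (2018), see also Cole et al. (2017)) In polynomial time one can multiply each $u_a$ by a positive rational and find rational prices $p_r>0$ and payments $b_{ar}\ge0$ such that*

- *$u_a(r)\le p_r$ for all $a,r$, with equality if $b_{ar}>0$;*
- *$\sum_r b_{ar}=1$ for all $a$, and $\sum_a b_{ar}=q_r:=\min\{1,p_r\}$ for all $r$;*
- *the pairs $(a,r)$ with $b_{ar}>0$ form a forest.*

**Theorem 3.2** *(cf. Schrijver (2003)) In a bipartite graph, every fractional matching is a convex combination of matchings. Moreover, if every set $X$ of vertices on one side has at least $|X|-d$ neighbours, then a maximum matching leaves at most $d$ vertices of that side uncovered.*

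Rescaling affects neither rankings nor approximation ratios, so we fix utilities and prices as in Theorem 3.1. Note that $q(R)=n$. We first reserve a fallback bundle for each agent.

**Lemma 3.3** *For rational $\theta\in(0,1/2]$, one can compute in polynomial time disjoint bundles $T(a)$ of positive utility such that*

1. *each $T(a)$ is either a single item $r$ with $u_a(r)=p_r\ge\theta$, or a* parcel*, that is, a set of items of price less than $\theta$ each and less than $2\theta$ in total;*
2. *every item of price at least $1$ is one of the bundles;*
3. *$\sum_a\ln^+\big(\theta/u_a(T(a))\big)\le\theta n$.*

**Proof.** Root each tree of the forest at an agent. For each agent, pack her children of price less than $\theta$ greedily into parcels, so that all but at most one have price at least $\theta$. Every other item forms a bundle by itself.

The total payments $b_{aX}$ of agents $a$ for bundles $X$ form a fractional matching. It saturates all agents and all items of price at least 1, and it satisfies $b_{aX}\le u_a(X)$. Give each edge $(a,X)$ of its support the cost $\ln^+(\theta/u_a(X))$.

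At most two edges at $a$ have positive cost: the edge to her last parcel and the edge to the bundle containing her parent. Each contributes at most $\max_{x>0}x\ln(\theta/x)=\theta/e$ to the fractional cost. By Theorem 3.2, a cheapest matching in the support that covers all saturated vertices has cost at most $2\theta n/e<\theta n$. ◊

Taking $\theta=1/2$ shows that
$$\ln\mathrm{OPT}\ge\sum_r\ln^+p_r-2n.\tag{1}$$

The *class* of item $r$ is $c(r)=\lceil\log_2p_r\rceil$. For a rational $\eta\in(0,1)$ and a power of two $B\ge2$, set
$$\sigma_r=\min\{1,B2^{-c(r)}\},\qquad p'_r=\sigma_rp_r,\qquad u'_a(r)=\sigma_ru_a(r).$$
Item $r$ is *expensive* if $p_r>B$. In that case $B/2<p'_r\le B$, and otherwise $\sigma_r=1$. We always have $u'_a(r)\le p'_r\le Bq_r$. The smoothed objective is
$$F(P)=\sum_a\ln\big(\eta+u'_a(P)\big).$$
A partial allocation is *admissible* if every bundle containing an expensive item is a singleton. Let $F^*$ be the maximum of $F$ over admissible partial allocations.

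**Proposition 3.4** *For every rational $\varepsilon\in(0,1/10]$ there are $\eta$ and $B$, depending only on $\varepsilon$, with the following property. From any partial allocation $P$ with $F(P)\ge F^*-\varepsilon n$, one can compute in polynomial time an allocation $P'$ with $\ln sw_N(P')\ge\ln\mathrm{OPT}-12\varepsilon n$.*

**Proof.** We choose $\eta$ small in terms of $\varepsilon$, and then $B$ large in terms of both. Put $\Gamma=\sum_r\ln(1/\sigma_r)$ and $L=\ln\mathrm{OPT}-\Gamma$. Since $u'_a(S)\ge u_a(S)\prod_{r\in S}\sigma_r$, a Nash-optimal allocation has $F\ge L$.

Call a partial allocation $Q$ *good* if $F(Q)\ge L-n$, and define
$$d_a=\sum_{r\in Q(a)}\ln(1+p'_r)-\ln\big(\eta+u'_a(Q)\big)\ \ge\ \ln\frac{1+u'_a(Q)}{\eta+u'_a(Q)}\ \ge\ 0 .$$
We have $\ln(1+p'_r)\le\ln^+p'_r+q_r$, and (1) gives $L\ge\sum_r\ln^+p'_r-2n$. Hence every good $Q$ satisfies
$$\sum_ad_a+\sum_{r\text{ unallocated}}\ln(1+p'_r)\le4n.\tag{2}$$
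Also, for $\lambda>0$ and any set $X$ of at most $\alpha n$ agents, Jensen's inequality and $q(R)=n$ give
$$\sum_{a\in X}\ln\big(1+\lambda q(Q(a))\big)\le\alpha n\ln(1+\lambda/\alpha).\tag{3}$$
For fixed $\lambda$, the factor $\alpha\ln(1+\lambda/\alpha)$ tends to 0 with $\alpha$.

STEP 1: *A good $Q$ can be made admissible at a loss of at most $2\varepsilon n$ in $F$.*

Each agent $a$ who holds an expensive item $r$ keeps only one item, of largest $u'_a$-value. Let $x=u'_a(Q(a)\setminus\{r\})$. If $x\le\varepsilon(\eta+u'_a(r))$, she loses at most $\varepsilon$. Otherwise
$$d_a\ge\ln\frac{(1+p'_r)(1+x)}{(1+1/\varepsilon)x}\ge\ln\frac{\varepsilon B}4 .$$
By (2), the second case applies to at most $4n/\ln(\varepsilon B/4)$ agents.

If the retained item has value $y$, then each item $r'$ of the old bundle has value at most $q_{r'}\max\{1,y\}$. So the agent loses at most $\ln(1+q(Q(a))/\eta)$. By (3), the losses in the second case sum to at most $\varepsilon n$ when $B$ is large.

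In particular $F^*\ge L-2\varepsilon n$, and so $F(P)\ge L-3\varepsilon n$.

STEP 2: *Preparing the fallbacks.*

Apply Lemma 3.3 with $\theta=\varepsilon\eta$. Remove from $P$ the items of all parcels $T(a)$, which costs at most $2\theta n/\eta=2\varepsilon n$. Then apply Step 1. The result $P_1$ is admissible and has $F(P_1)\ge L-7\varepsilon n$, so it is good.

From now on, treat each parcel $T(a)$ as one unallocated item whose $p'$-value and $u'_a$-value are both $\max\{\theta,u_a(T(a))\}$. It will only be given to $a$, as her whole bundle. By Lemma 3.3, restoring the true values at the end costs at most $\varepsilon n$. Each agent now has her own item $t_a$ with $u'_a(t_a)=p'_{t_a}\ge\theta$, and every expensive item is some $t_a$.

Call $a$ *poor* if $u'_a(P_1)<\eta/\varepsilon$. A poor agent has $d_a\ge\ln(\varepsilon/(2\eta))$. With $\alpha=8/\ln(\varepsilon/(2\eta))$, inequality (2) shows that at most $\alpha n/2$ agents are poor. For large $B$, it also shows that at most $\alpha n/2$ expensive items are unallocated. Empty the bundles of the poor agents. Then at most $\alpha n$ expensive items are unallocated.

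Let $g_a$ be the current $u'_a$-value of the bundle of $a$, or $\eta$ if the bundle is empty. The potential $G=\sum_a\ln g_a$ now satisfies
$$G\ge L-8\varepsilon n-\alpha n\ln(1+1/\varepsilon).$$

STEP 3: *Allocating all expensive items.*

While an expensive item $t_a$ is unallocated, let $a$ give up her bundle and take $\{t_a\}$. Each agent moves at most once. The moves form at most $\alpha n$ chains. A chain starts at an initially unallocated item and continues as long as the released bundle is an expensive item.

Since $u'_a\le p'$, the changes of $G$ along a chain telescope. If $a$ is its last agent, their sum is at least $\ln(B/2)-\ln g_a$, where $g_a\le B(1+q(P_1(a)))$ is her value before the move. By (3), this step costs at most $\alpha n\ln(2+2/\alpha)$.

STEP 4: *Serving all agents.*

While some agent $a_0$ has an empty bundle, give her $\{t_{a_0}\}$ and continue as follows. Suppose $a_i$ has just taken $t_{a_i}$ from an agent who thereby retains less than an $\varepsilon$-fraction of her value. Call that agent $a_{i+1}$. She gives up her remaining items and takes $\{t_{a_{i+1}}\}$. In every other case the chain stops.

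An agent who has moved holds only her own item and is never disturbed again. All expensive items stay allocated as singletons.

Before the move, $g_{a_{i+1}}\le p'_{t_{a_i}}/(1-\varepsilon)$. So a chain $a_0,\dots,a_k$ changes $G$ by at least
$$\ln(p'_{t_{a_k}}/\eta)+k\ln(1-\varepsilon)+\ln\varepsilon\ \ge\ -2\ln(1/\varepsilon)-2\varepsilon k .$$
Here the term $\ln\varepsilon$ accounts for the agent, if any, who loses $t_{a_k}$. This step therefore costs at most $2\alpha n\ln(1/\varepsilon)+2\varepsilon n$.

Choose $\eta$, and hence $\alpha$, so small that the three losses involving $\alpha$ in Steps 2–4 sum to at most $\varepsilon n$. In the end $G\ge L-11\varepsilon n$ and no bundle is empty. Every expensive item is a singleton bundle, so passing from $u'$ to $u$ adds exactly $\Gamma$. Restoring the values of the parcels gives the claim. □

### 3.2 Packing on a tree

**Definition 3.1** An instance of Tree Packing consists of a complete binary tree with $N$ leaves and a set of *constraints*. Each constraint $C$ is located at a node $v_C$. Each leaf has an explicit list of *options*.

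An option has a *profit* in $[0,1]$. For each constraint on the path from the root to its leaf, it also has a nonnegative *load* and a nonnegative *stake*. The stakes of an option sum to at most 1, and every leaf has an option whose loads are all zero.

A *selection* chooses one option per leaf. It is *feasible* if the total load on every constraint is at most 1. With $|v|$ denoting the number of leaves below $v$, the *width* of the instance is $\omega=\max\{1,\frac1N\sum_C|v_C|\}$.

**Proposition 3.5** *Fix a rational $\zeta\in(0,1)$, and call a constraint* overloaded *if its total load exceeds $1+\zeta$. Let $f^*$ be the maximum profit of a feasible selection. In deterministic time $2^{O(\omega)}$ times a polynomial in the input size, one can find a selection whose profit, minus all its stakes on overloaded constraints, is at least $f^*-3\zeta N$.*

**Proof.** At most $\zeta N$ leaves have more than $\omega/\zeta$ constraints on their root path. Restrict these leaves to a zero-load option. Then delete every $C$ with more than $\omega/\zeta$ constraints on the root path of $v_C$; its load is now always zero. This costs at most $\zeta N$ and leaves at most $\omega/\zeta$ constraints on every root path.

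STEP 1: *Histories.*

Let $\mu=\zeta^3/3$ and $\mu_s=\frac\mu2(2/3)^s$, so that $\sum_{s\ge1}\mu_s=\mu$. Given a selection, let $\ell_C(v)$ be the load put on $C$ by the leaves below $v$.

The *label* of an inner node $v$ has one entry for each child $v'$ and each constraint $C$ located at or above $v$. The entry is $\lfloor\ell_C(v')/\mu_s\rfloor$, where $s$ is the distance from $v_C$ to $v'$. Its *cost* is $s$ times its value. The label of a leaf is its option and has cost zero. The *history* of $v$ is the sequence of labels from the root to $v$, and its cost is the total cost of its entries.

Take an optimal feasible selection. The entries for $C$ at distance $s$ sum to at most $1/\mu_s$, and each occurs in the histories of $2^{1-s}|v_C|$ leaves. The total cost of all leaf histories is thus at most
$$\frac4\mu\sum_{s\ge1}s(3/4)^s\sum_C|v_C|\le\frac{48\,\omega N}\mu .$$
So at most $\zeta N$ leaves have a history of cost above $W=48\omega/(\mu\zeta)$. Switch them to zero-load options.

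Afterwards all histories cost at most $W$. Indeed, no entry has increased. Moreover, if $v$ is the first node on a root path whose history had cost above $W$, then all leaves below $v$ were switched, so the labels from $v$ downwards now cost nothing.

From now on, a history of $v$ means any sequence of labels of this format, with nonnegative integer entries and cost at most $W$. It has at most two entries for each pair $(C,s)$. Summing $2^{W-\text{cost}}$ over all choices of entries shows that an inner node has at most
$$2^W\prod_{s\ge1}(1-2^{-s})^{-2\omega/\zeta}=2^{O(\omega)}$$
histories. For a leaf, this bound is multiplied by the number of its options.

STEP 2: *A linear program.*

Introduce a variable $y_h\ge0$ for each history $h$ of each node. The variables of the root sum to 1. For a history $h$ of an inner node $v$ and a child $v'$, the variables of the histories of $v'$ that extend $h$ sum to $y_h$.

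Let $h$ be a history of $v$ and let $C$ be located at or above $v$. Define $z_{hC}$ as the sum, over all leaves below $v$ and all their histories $h'$ extending $h$, of $y_{h'}$ times the load on $C$ of the option in $h'$. If $v=v_C$, we require $z_{hC}\le y_h$. If $v$ is at distance $s\ge1$ below $v_C$ and $j$ is the entry for $(C,v)$ in $h$, we require
$$j\mu_sy_h\le z_{hC}\le(j+1)\mu_sy_h.\tag{4}$$
We maximize the sum, over all leaf histories $h$, of $y_h$ times the profit of the option in $h$. By Step 1, the optimum is at least $f^*-2\zeta N$.

STEP 3: *Rounding.*

Draw a history $h$ of the root with probability $y_h$. Given the history $h$ of a node, draw independently for each child an extension $h'$ with probability $y_{h'}/y_h$. The expected profit equals the optimum of the program.

Fix $C$. For a node $v$ at or below $v_C$ with drawn history $h$, let $X_v=z_{hC}/y_h$. At a leaf this is the actual load, and $X_{v_C}\le1$. For $v$ at distance $s\ge1$ below $v_C$, let $Y_v$ be the expectation of $X_v$ given the history of its parent. Given that history, (4) confines $X_v$ to an interval of nonnegative numbers of length $\mu_s$. Hence
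$$|X_v-Y_v|\le\mu_s,\qquad \mathbb E\big[(X_v-Y_v)^2\mid\text{history of the parent}\big]\le\mu_sY_v.\tag{5}$$
If $v$ has children $v'$ and $v''$, then $X_v=Y_{v'}+Y_{v''}$. The total load on $C$ is therefore $X_{v_C}+\Delta_C$, where $\Delta_C=\sum_v(X_v-Y_v)$ and $v$ ranges over the nodes strictly below $v_C$.

Condition on the history of a leaf $i$ below $v_C$. This fixes the terms of $\Delta_C$ on the path to $i$, and their absolute values sum to at most $\mu$. The subtrees hanging off this path still evolve independently by the same rule. So the other terms have mean zero and are uncorrelated.

The values $Y_v$ at the roots of these subtrees sum to at most $X_{v_C}+\mu\le2$. Thus, for each $s$, the expectations of $Y_v$ over the off-path nodes at distance $s$ sum to at most 2. By (5),
$$\mathbb E[\Delta_C^2\mid\text{history of }i]\le\mu^2+2\mu\le\zeta^3.$$

An overloaded constraint has $\Delta_C>\zeta$. The quantity in the proposition is therefore at least
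$$Z=\text{profit}-\zeta^{-2}\sum_i\sum_C(\text{stake of }i\text{ on }C)\,\Delta_C^2 ,$$
and $\mathbb E Z\ge f^*-3\zeta N$.

After expanding the squares, each term of $Z$ depends on the histories of at most three nodes. Its conditional expectation, given histories already fixed from the top down, can be computed by enumerating these triples. The method of conditional expectations yields a selection with $Z\ge\mathbb EZ$. □

### 3.3 The easy case: NPSW-Single-Peaked

Single-peakedness allows an item to be replaced by one closer to its owner's peak. We use this to let agents ask for items from blocks instead of naming individual items. The prices then show that only $O(\log m)$ blocks matter to each agent, which gives a Tree Packing instance of logarithmic width.

**Theorem 3.6** *NPSW-Single-Peaked has a deterministic PTAS.*

**Proof.** Fix $\varepsilon,\eta,B$ as in Proposition 3.4. Put $\varphi(x)=\ln(1+x/\eta)$ and $\Phi^*=F^*-n\ln\eta$. It suffices to find a partial allocation $P$ with
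$$\sum_a\varphi(u'_a(P))\ge\Phi^*-\varepsilon n,\tag{6}$$
since Proposition 3.4 then gives a $(1-12\varepsilon)$-approximate allocation.

Let $\xi=2^{-\kappa}\le1/B$, where the integer $\kappa$ is a constant chosen at the end. Constants in $O(\cdot)$ depend only on $\eta$ and $B$. Those in $O_\xi(\cdot)$ may also depend on $\xi$.

The *weight* of item $r$ is $w_r=\min\{2^{c(r)},B\}$. We have $u'_a(r)\le p'_r\le w_r\le Bq_r$, so $w(R)\le Bn$. Since $\varphi$ is $(1/\eta)$-Lipschitz, giving up items of total weight $x$ costs at most $x/\eta$. We order the agents by their peaks.

STEP 1: *Zones and tracks.*

Set aside all items of price less than $\xi/m$. Next, consider the first $1/\xi$ groups of $\kappa$ consecutive classes above $\log_2B$. At most $n$ items have price at least 1, so one of these groups contains at most $\xi n$ items. Let it consist of the classes $c^*-\kappa,\dots,c^*-1$, and set its items aside too. The weight set aside is $O(\xi n)$.

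A remaining item is *high* if its class is at least $c^*$, and *low* otherwise. High items are expensive. The low items have $O_\xi(\log m)$ different classes.

A *$c$-zone* is a maximal interval of the axis in which all items, including those set aside, have class at least $c-\kappa$. An agent belongs to the $c$-zone containing her peak, if there is one. Let $N_c(a)$ be the number of agents in the $c$-zone of $a$, or 1 if she has none. This number is nonincreasing in $c$.

Suppose an item $r$ of class $c$ is not in the $c$-zone of $a$. Then some item between her peak and $r$, possibly the peak itself, has class at most $c-\kappa-1$. Single-peakedness and Theorem 3.1 give
$$u_a(r)\le2^{c-\kappa-1}<\xi p_r,\qquad\text{and hence}\qquad u'_a(r)\le\xi w_r.\tag{7}$$

A *mountain* is a $c^*$-zone. It contains no low item. By (7), only its own agents pay for its high items. Each high item receives a total payment of 1, so a mountain has at most as many high items as agents.

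A *track* is a nonempty set consisting of all low items of class $c$ in one $c$-zone. Its agents are the agents of the zone. Its items have the same weight and the same factor $\sigma_r$. Number them $1,\dots,M$ along the axis. The *position* $x_a$ of an agent on the track is $1/2$ plus the number of its items strictly to the left of her peak. On the track, $u'_a$ does not increase as one moves away from $x_a$ in either direction.

STEP 2: *Blocks.*

Fix a track of class $c$ with $M$ items and $N$ agents. A *block* is a set of integers $J=\{j2^t+1,\dots,(j+1)2^t\}$ with $2^t\le M$ that meets $\{1,\dots,M\}$. Let $\operatorname{dist}(a,J)=\min_{y\in J}|y-x_a|$. An agent of the track is *near* $J$ if $\operatorname{dist}(a,J)\le3|J|/\xi$.

The agents near $J$ are consecutive; let $N_J$ be their number. They are also near every block containing $J$. Each agent is near at most $8/\xi$ blocks of each size.

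For an agent $a$ and an item $y$ of the track, let $J(a,y)$ be the largest block $J\ni y$ such that
$$|J|=1\quad\text{or}\quad\operatorname{dist}(a,J)\ge|J|/\xi.\tag{8}$$
Then $a$ is near $J=J(a,y)$. Indeed, the dyadic interval of size $2|J|$ containing $J$ either violates (8) or is longer than $M$. In both cases its distance from $x_a$ is less than $2|J|/\xi$.

Call a block *crowded* if $|J|<\xi^2M(N_J/N)^2$. The numbers $N_J$ of the blocks of size $2^t$ sum to at most $8N/\xi$. So at most $8\sqrt{M/2^t}$ of these blocks are crowded, and none is crowded unless $2^t<\xi^2M$. The total size of the crowded blocks is therefore at most
$$\sum_{2^t<\xi^2M}8\sqrt{M2^t}\le28\,\xi M.\tag{9}$$

Now let $a$ be near an uncrowded block $J$. Her $(c+\kappa+1)$-zone, if she has one, contains no item of class $c$. All its agents thus have the same position on the track, so $N_J\ge N_{c+\kappa+1}(a)$. Since $N=N_c(a)$, at most
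$$1+2\kappa+2\log_2\frac{N_c(a)}{N_{c+\kappa+1}(a)}$$
sizes are possible for $J$. When we sum over the low classes, the logarithms telescope to at most $(\kappa+1)\log_2n$. Hence, over all tracks, each agent is near at most $K$ uncrowded blocks, for a positive integer $K=O_\xi(\log m)$.

A mountain is *large* if it has at least $K/\xi^2$ agents. Each high item in any other mountain becomes a track by itself, whose agents are those of the mountain. Its single block is uncrowded. Now each agent is near at most $K'=K+K/\xi^2$ uncrowded blocks. The high items of large mountains lie on no track.

STEP 3: *The Tree Packing instance.*

Let $n'$ be the least power of two with $n'\ge n$, and take a complete binary tree with $2n'$ leaves. Place the agents in order on the leaves $\tau+1,\dots,\tau+n$. The algorithm tries every $\tau\in\{0,\dots,n'-1\}$ and keeps the best result.

For a block with $N_J\ge1$, let $v_J$ be the lowest common ancestor of the agents near $J$. The block is *usable* if it is uncrowded and $|v_J|\le N_J/\xi$. For uniformly random $\tau$, the last condition fails with probability at most $2\xi$. To see this, let $2^t$ be the largest power of two not exceeding $N_J/\xi$. Failure requires $2^t\le n'$ and that the $N_J$ consecutive leaves straddle a multiple of $2^t$, which has probability at most $N_J/2^t$.

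A *request* of agent $a$ is a vector $z$ of nonnegative integers, indexed by the usable blocks that she is near and that satisfy (8). Such a block $J$ lies on one side of $x_a$. Its element $y_{aJ}$ closest to $x_a$ is an item of the track, and is a best item of $J$ for her. Let $w_J$ be the common weight of the items of the track. The request has

- *weight* $\sum_Jz_Jw_J$;
- *value* $u'_a(z)=\sum_Jz_Ju'_a(y_{aJ})$, which is at most its weight;
- *load* $\frac1{|J|}\sum_{J'\subseteq J}z_{J'}$ on a block $J$, where $J'$ ranges over blocks of the same track.

For an integer $g\ge1$, call such a vector *$g$-rounded* if its weight is at most $g/\xi$ and each coordinate has the form $\lceil k_J\xi g/(K'w_J)\rceil$ with an integer $k_J\ge0$. Then $\sum_Jk_J\le K'/\xi^2$. So there are at most $2^{K'+K'/\xi^2}=m^{O_\xi(1)}$ such vectors for each agent and each $g$. Any integer vector $z$ of weight at most $g/\xi$ can be decreased to a $g$-rounded one at a loss of weight at most $\xi g$: take $k_J=\lfloor z_JK'w_J/(\xi g)\rfloor$.

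Let $Q$ be a large mountain with $g$ agents. They have the same tracks and the same positions on them. Their requests thus have a common index set, of size at most $K$. For a nonnegative vector $z$ on this set, define
$$\Psi_Q(z)=\max\ \sum_{a,o}\lambda_{ao}\varphi(u'_a(o))+\sum_{a,r}\lambda_{ar}\varphi(u'_a(r))$$
subject to $\lambda\ge0$ and
$$\sum_o\lambda_{ao}+\sum_r\lambda_{ar}\le1\ \ \forall a,\qquad\sum_a\lambda_{ar}\le1\ \ \forall r,\qquad\sum_{a,o}\lambda_{ao}\,o\le z.\tag{10}$$
Here $a$ ranges over the agents of $Q$, $r$ over its high items, and $o$ over the 1-rounded requests. The function $\Psi_Q$ is concave and at most $g\varphi(1/\xi)$.

The constraints of the Tree Packing instance are the usable blocks, with $J$ located at $v_J$. The options are as follows.

- An agent outside the large mountains chooses a 1-rounded request $z$, with profit $\varphi(u'_a(z))$.
- An agent in a large mountain $Q$ with $g$ agents chooses $z/g$ for a $g$-rounded vector $z$, with profit $\Psi_Q(z)/g$.
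- A leaf without an agent has one option, with zero profit, loads and stakes.

Loads are given by the formula above. Only agents near $J$ put load on $J$, and they lie below $v_J$. The stake of an option on $J$ is its $J$-coordinate times $w_J/\eta$. The profit and the total stake of an option are each at most $1/(\xi\eta)$, so multiplying them by $\xi\eta$ gives an instance as in Definition 3.1.

Since $\sum_J|v_J|\le\sum_JN_J/\xi\le K'n/\xi$, the width is $O_\xi(\log m)$. Thus Proposition 3.5, with $\zeta=\xi^2$, runs in polynomial time. In the original units its error is $O(\xi n)$.

STEP 4: *For some $\tau$, there is a feasible selection of profit at least $\Phi^*-O(\xi\ln(1/\xi))\,n$.*

Start from an admissible partial allocation attaining $\Phi^*$. Remove the items set aside, and every item $r$ outside its owner's $c(r)$-zone. By (7), this costs $O(\xi n)$. Each remaining item either lies on a track of its owner, or is a high item of its owner's large mountain. In the latter case it is her only item.

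Remove every track item $y$ whose block $J(a,y)$, for its owner $a$, is not usable. By (9) and the probability bound in Step 3, the removed weight is $O(\xi n)$ for some $\tau$. Then empty all bundles of weight above $1/\xi$. Since $\varphi(x)/x$ decreases, this costs at most $\xi\varphi(1/\xi)Bn$.

Replace each remaining track item $y$ of agent $a$ by one unit of request for $J(a,y)$. Weights are unchanged and values do not decrease. Every total load is at most 1, because the units counted for $J$ come from distinct items of $J$.

In each large mountain, decrease the requests until their sum $z$ is $g$-rounded. Then decrease the request of every agent to a 1-rounded one. The weight lost is at most $2\xi n$.

Agents outside the large mountains select their requests. Each agent of a large mountain selects $z/g$. The requests and high items of these agents form a solution of (10), so $\Psi_Q(z)$ is at least their total $\varphi$-value. The selection is feasible and has the claimed profit.

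STEP 5: *From a selection to a partial allocation.*

Take the selection returned by Proposition 3.5. For a large mountain $Q$, let $z$ be the sum of the vectors selected by its $g$ agents. By concavity, $\Psi_Q(z)$ is at least their total profit. Compute an optimal vertex of (10).

Suppose the vertex has $E$ fractional variables, $k$ of them of the form $\lambda_{ao}$. Let $V$ be the number of tight agent and item constraints that contain a fractional variable. Since we have a vertex, $E\le V+K$. Each of these $V$ constraints contains at least two fractional variables. A variable $\lambda_{ar}$ occurs in at most two of them, and a variable $\lambda_{ao}$ in at most one. So $2V\le2E-k$, and hence $k\le2K$.

Set these $k$ variables to zero, at a cost of at most $2K\varphi(1/\xi)\le2\xi g/\eta$. The variables $\lambda_{ar}$ form a fractional matching between the high items and the agents now without a request. By Theorem 3.2, it can be replaced by a matching without loss. The integral requests of the mountain sum to at most $z$.

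Next, cancel all units of request for blocks that are overloaded in the selection. This costs at most the stakes on these blocks.

It remains to serve the other units by distinct items. Fix a track with $M$ items. A unit of agent $a$ for block $J$ *accepts* the items of the track between $x_a$ and $y_{aJ}$, including $y_{aJ}$. They form an interval, and each is worth at least $u'_a(y_{aJ})$ to her.

Let $I$ be an interval of the track, and consider the units that accept only items of $I$. By (8), each of their blocks is either a singleton in $I$, or meets $I$ and has size at most $\xi|I|$. The maximal blocks among them are disjoint and have total size at most $(1+2\xi)|I|$. None of them is overloaded. The number of these units is therefore at most
$$(1+\xi^2)(1+2\xi)|I|\le(1+3\xi)|I|.$$

For an arbitrary set $X$ of units, apply this bound to each maximal interval of the set of items they accept. It follows that they accept at least $|X|-3\xi M$ items. By Theorem 3.2, a maximum matching serves all but $3\xi M$ units. The tracks are disjoint, so the unserved units have total weight at most $3\xi Bn$.

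We have obtained a partial allocation $P$ with $\sum_a\varphi(u'_a(P))\ge\Phi^*-O(\xi\ln(1/\xi))\,n$. For a sufficiently small constant $\xi$, this gives (6). □

The running time cannot also be polynomial in $1/\varepsilon$ unless P = NP. Identical utilities are consistent with a single-peaked profile. If they are the numbers of a 3-Partition instance with polynomially bounded target $T$, then $\mathrm{OPT}=T^n$ for a "yes"-instance and $\mathrm{OPT}\le T^{n-2}(T^2-1)$ otherwise. An accuracy of order $1/(nT^2)$ would distinguish the two cases.

### 3.4 The hard cases: NPSW-Single-Crossing and NPSW-Euclidean

In Section 3.3, high items could link only agents of the same mountain. On the following domains they can link arbitrary agents. The vertex gadget below is adapted from Lee (2017).

**Theorem 3.7** *There is an $\varepsilon>0$ such that, unless P = NP, no polynomial-time algorithm finds a $(1-\varepsilon)$-approximate allocation for NPSW-Single-Crossing or for NPSW-Euclidean. This holds even for profiles with both properties. The utilities used are agent-specific and encoded in binary.*

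**Proof.** Maximum independent set in cubic graphs is NP-hard to approximate within some constant factor (Chlebík & Chlebíková (2006)). Given a cubic graph with vertices $1,\dots,\nu$ and edges $e_1,\dots,e_t$, and an integer $1\le k\le\nu$, we construct an instance with $n=4\nu$ agents.

- Each incident vertex–edge pair $(v,e_j)$ has a *local item* and an *edge agent* of level $j$. She values this item at 1.
- Each vertex has a *vertex agent* of level $t+1$. She values each of the three local items of her vertex at $1/3$.
- All other utilities for local items are 0.
- There is one *top item* of each level $1,\dots,t$, and there are $\nu-k$ top items of level $t+1$. An agent of level $j$ values the top items of level at least $j$ at $n^j$, and the other top items at 1.

Give the local items of vertex $v$ the coordinates $3v-2,3v-1,3v$. An edge agent has the coordinate of her item plus $0.1$, and the agent of vertex $v$ has coordinate $3v-0.9$. All agents rank the top items first, in one common order of nonincreasing level. They then rank the local items by increasing distance of coordinates.

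The utilities are consistent with this profile. Ordering the agents by coordinate shows that it is single-crossing. To see that it is Euclidean, let $h$ be the number of top items. Place an agent with coordinate $x$ at $(x,0)$, the $i$-th ranked top item at $(0,in)$, and a local item with coordinate $x$ at $(x,(h+1)n)$.

For $S\subseteq R$, let $\Pi(S)$ be the product of $n^{\mathrm{level}(r)}$ over the top items $r\in S$.

**Claim 1.** *If there is an independent set of size $k$, then $\mathrm{OPT}\ge\Pi(R)$.*

The vertex agents of the set take their three local items. Every other vertex agent takes a top item of level $t+1$. For each edge $e_j$, choose an endpoint outside the set. The edge agent at this endpoint takes her local item, and the other one takes the top item of level $j$. The Nash product is $\Pi(R)$. ◊

**Claim 2.** *From any allocation $P$ one can compute an integer $f\ge0$ with $sw_N(P)\le e\,(2/3)^f\,\Pi(R)$ and an independent set of size at least $k-f$.*

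Call an agent *regular* if either

(a) she has no top item and has all the local items that she values positively, or

(b) she has exactly one top item, and it is of her own level.

Let $f$ be the number of irregular agents. All local items together are worth 1 to each agent. So a regular agent has $u_a(P)\le(1+1/n)\Pi(P(a))$.

For an irregular agent, the ratio $u_a(P)/\Pi(P(a))$ is at most $2/3$ if she has no top item. It is at most $2/n$ if she has one, and at most $(s+1)/n^{s-1}$ if she has $s\ge2$. As $n\ge16$, all three bounds are at most $2/3$. Multiplying over the agents gives the inequality.

Let $f_1$ vertex agents and $f_2$ edge agents be irregular. At most $\nu-k$ vertex agents satisfy (b), so the set $X$ of vertices whose agents satisfy (a) has size at least $k-f_1$. For an edge inside $X$, neither of its edge agents satisfies (a), and at most one satisfies (b). Hence $X$ spans at most $f_2$ edges. Delete one endpoint of each. ◊

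Now run a $(1-\varepsilon)$-approximation algorithm, with $\varepsilon\le1/2$, for every $k$. Consider the run in which $k$ is the independence number, so that $k\ge\nu/4$. The claims give $e(2/3)^f\ge(1-\varepsilon)^{4\nu}$, and hence $f\le3+20\varepsilon\nu$. We obtain an independent set of size at least $(1-80\varepsilon)k-3$. Graphs of bounded size can be solved exactly, so for small $\varepsilon$ this implies P = NP. □

## 4 Conclusion

Single-peaked rankings suffice to approximate the maximum Nash product social welfare, in geometric mean, to any fixed accuracy in polynomial time. This holds for all consistent additive utilities, and in particular for every scoring vector. Single-crossing and two-dimensional Euclidean rankings do not suffice unless P = NP.

The degree of our polynomial running time grows very quickly with $1/\varepsilon$, and it is open whether it can be made independent of $\varepsilon$. The hardness proof uses agent-specific utilities of exponential magnitude. It therefore leaves open whether single-crossing profiles admit a PTAS when all agents use the same scoring vector. We also leave open the complexity of exact maximization for Borda and Lexicographic scores on single-peaked profiles.
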